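\documentclass[onecolumn,pre,a4paper]{revtex4}

\usepackage{amsmath}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\Det}{\mathrm{Det}\,}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\DX}{\mathrm{D}\mathbf{X}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Spectra of empirical covariance matrices for radial measures without angular integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Burda, G\"orlich and Wac\l{}aw which expresses the mean eigenvalue density of a large empirical covariance matrix with a radial measure through the Gaussian one. A single substitution in a one-dimensional integral replaces spherical coordinates and the fixed trace ensemble. The formula follows in the weak sense, uniformly in the radial profile and in the correlation matrices. The Gaussian spectrum may be replaced by its limit if the weight of the zero modes converges or if the radial scale does not escape to infinity. The formula also holds pointwise when the logarithm of the radial scale has a uniformly Lipschitz density.
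\end{abstract}
\maketitle

\section{Introduction}

Random matrices are the standard model of the noise in a covariance matrix estimated from a finite sample. For Gaussian data the spectrum of the estimator is well understood \cite{mp,bjw}. In many applications, notably in finance, the data are far from Gaussian, and one would like to reduce such cases to the Gaussian one.

Let $T$ observations of $N$ variables form a real $N\times T$ matrix $\X$, and let $d=NT$. We denote by $\lambda_1(\X),\dots,\lambda_N(\X)$ the ordered eigenvalues of the empirical covariance matrix $\ec=\X\X^\tau/T$. A radial ensemble has the probability density
\begin{equation}\label{P}
P_f(\X)=\cN^{-1}f\big(Q(\X)\big),\qquad Q(\X)=\Tr \X^\tau\C^{-1}\X\A^{-1},
\end{equation}
with respect to the Lebesgue measure $\DX$. Here $\C$ and $\A$ are symmetric positive definite matrices of sizes $N$ and $T$, and $\cN=\pi^{d/2}(\Det\C)^{T/2}(\Det\A)^{N/2}$. The profile $f$ is any non-negative Borel function for which $\int P_f\,\DX=1$. It may depend on $N$ and $T$. The Gaussian ensemble has the profile $f_G(q)=2^{-d/2}e^{-q/2}$. We write $\rho_f$ for the mean eigenvalue distribution of $\ec$, and $\rho_G$ for the Gaussian one with the same $\C$ and $\A$.

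The central result of Burda, G\"orlich and Wac\l{}aw \cite{bgw} is that
\begin{equation}\label{main}
\rho_f(\lambda)=\frac{d^{d/2}}{\Gamma(d/2)}\,\lambda^{d/2-1}
\int_0^\infty \rho_G(y)\,f\Big(\frac{\lambda d}{y}\Big)\,y^{-d/2}\,\dd y
\end{equation}
in the thermodynamic limit, $d\to\infty$ at fixed $r=N/T$. From it they obtained the spectrum of the multivariate Student ensemble. Both sides of (\ref{main}) depend on $d$, so the assertion is that their difference tends to zero. The derivation in \cite{bgw} replaces a narrow kernel by a Dirac delta, which is a weak limit. Accordingly we understand (\ref{main}) in the weak sense, that is after integration against a test function, and we treat pointwise convergence separately.

The method of \cite{bgw}, like earlier work on square matrices \cite{dl}, is geometric. One diagonalizes $\C$ and $\A$, maps the ellipsoids $Q=\mathrm{const}$ to spheres and integrates over the angles. This produces the spectrum of a fixed trace ensemble, which is then eliminated by a comparison with the Gaussian case. The shortest general argument known to us is the probabilistic form of this method. After the map to spheres, the matrix is the product of a radius and an independent uniform direction \cite{chs,mm}. One realizes the direction by a normalized Gaussian matrix, applies the law of large numbers to its norm, and computes the density of the radius from the area of the sphere. A different approach writes $P_f$ as an average of Gaussian measures over the variance \cite{mk,bcp,av,bj}. It is very short, but it covers only the profiles which are such averages, unless one allows complex variances \cite{guhr}.

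In this paper we do not decompose the measure at all. We start from the right-hand side of (\ref{main}) and observe that it is \emph{symmetric in the two profiles $f$ and $f_G$}, exactly and for every $N$ and $T$. The symmetry is one substitution in a one-dimensional integral. Once the profiles are exchanged, the right-hand side is seen to be $\rho_f$ itself, smeared by a factor of mean $1$ and variance $2/d$. Of the ingredients listed above, only the concentration of this factor remains. We need no reduction of $\C$ and $\A$, no rotation invariance, no measure on the sphere and no independence of radius and direction.

The substitution is the familiar one which shows that Mellin convolution is commutative. The idea of evaluating a double average in two ways and letting a $\chi^2$ variable concentrate appears in the proof of Schoenberg's theorem in \cite{kh}. With hindsight, our exact identity can also be read off from the polar decomposition. What we offer is the direct route to it and to (\ref{main}).

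Section II fixes the notation. The proof is in sections III and IV, and it consists of Eqs. (\ref{sym})--(\ref{bound}). Section V adds a rate for smooth test functions and a pointwise version for sufficiently regular profiles. Section VI deals with the Student ensemble and section VII gives examples.

\section{Radial measures and scale mixtures}

We regard spectra as measures on $[0,\infty)$, so that zero modes are included, and we write $\rho[\varphi]=\int\varphi(\lambda)\rho(\dd\lambda)$. By definition
\begin{equation}\label{rho}
\rho_f[\varphi]=\int\Phi(\X)P_f(\X)\,\DX,\qquad
\Phi(\X)=\frac1N\sum_{i=1}^N\varphi\big(\lambda_i(\X)\big).
\end{equation}
If the eigenvalues are multiplied by an independent factor $s>0$ with density $w$, a spectrum $\rho$ turns into the scale mixture $w\star\rho$:
\begin{equation}\label{star}
(w\star\rho)[\varphi]=\int_0^\infty \dd s\,w(s)\int\varphi(sy)\,\rho(\dd y).
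\end{equation}
The mixture has the same atom at zero as $\rho$. The substitution $\lambda=sy$ shows that for $\lambda>0$ it has the density
\begin{equation}\label{stard}
(w\star\rho)(\lambda)=\int_{y>0} w\Big(\frac{\lambda}{y}\Big)\frac{\rho(\dd y)}{y}.
\end{equation}
To each profile we attach the weight
\begin{equation}\label{w}
w_f(s)=\kappa\,s^{d/2-1}f(sd),\qquad \kappa=\frac{d^{d/2}}{\Gamma(d/2)},
\end{equation}
and we call $s$ the radial scale. By (\ref{stard}), the right-hand side of (\ref{main}) is precisely $(w_f\star\rho_G)(\lambda)$. The Gaussian weight
\begin{equation}\label{wG}
w_G(s)=\frac{(d/2)^{d/2}}{\Gamma(d/2)}\,s^{d/2-1}e^{-sd/2}
\end{equation}
is the gamma probability density with mean $1$ and variance $2/d$.

\section{Exchange of radial profiles}

Let $f$, $g$ and $\varphi$ be non-negative Borel functions. For the moment $f$ and $g$ need not be normalized. All integrands below are non-negative, so the order of integration is free. We use $s\lambda_i(\X)=\lambda_i(\sqrt{s}\,\X)$ and then rescale $\X\to\X/\sqrt{s}$. The Jacobian $s^{-d/2}$ cancels the factor $s^{d/2}$ in (\ref{w}):
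\begin{equation}\label{sym}
\begin{split}
(w_f\star\rho_g)[\varphi]
&=\int_0^\infty\dd s\,w_f(s)\int\Phi(\sqrt{s}\,\X)\,P_g(\X)\,\DX\\
&=\frac{\kappa}{\cN}\int\DX\;\Phi(\X)\int_0^\infty f(sd)\,g\Big(\frac{Q(\X)}{s}\Big)\frac{\dd s}{s}.
\end{split}
\end{equation}
For $\X\ne0$ we have $Q(\X)>0$. The substitution $s\to Q(\X)/(sd)$ preserves the measure $\dd s/s$ and interchanges the arguments of $f$ and $g$. Hence (\ref{sym}) is symmetric in $f$ and $g$:
\begin{equation}\label{exch}
\boxed{\;w_f\star\rho_g=w_g\star\rho_f\;}
\end{equation}
for all $N$, $T$, $\C$ and $\A$.

The choice $g=f_G$, $\varphi=1$ gives $\int w_f\,\dd s=\int P_f\,\DX$. Thus $f$ is a normalized profile exactly when $w_f$ is a probability density. From now on all profiles are normalized.

\section{Radial ensemble and Gaussian ensemble}

By a test function we mean a continuous function $\varphi$ on $[0,\infty)$ with a finite limit at infinity. Such functions determine weak convergence of probability measures. We put $\|\varphi\|=\sup|\varphi|$ and
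\[
m(s)=\sup_{\lambda\ge0}|\varphi(s\lambda)-\varphi(\lambda)|\le2\|\varphi\|.
\]
Since $\varphi(e^u)$ is uniformly continuous on the real line, $m(s)\to0$ as $s\to1$.

For $g=f_G$ the identity (\ref{exch}) reads $w_f\star\rho_G=w_G\star\rho_f$, and therefore
\begin{equation}\label{diff}
(w_f\star\rho_G)[\varphi]-\rho_f[\varphi]
=\int\rho_f(\dd\lambda)\int_0^\infty\big[\varphi(s\lambda)-\varphi(\lambda)\big]\,w_G(s)\,\dd s .
\end{equation}
By Chebyshev's inequality, $w_G$ gives mass at most $2d^{-1/3}$ to the set $|s-1|>d^{-1/3}$. It follows that
\begin{equation}\label{bound}
\big|(w_f\star\rho_G)[\varphi]-\rho_f[\varphi]\big|
\le\sup_{|s-1|\le d^{-1/3}}m(s)+4\|\varphi\|\,d^{-1/3}.
\end{equation}
The right-hand side depends only on $\varphi$ and $d$, and it tends to zero. This proves the formula (\ref{main}):

\medskip\noindent
\textbf{Theorem.} \emph{For every test function $\varphi$, the difference $\rho_f[\varphi]-(w_f\star\rho_G)[\varphi]$ tends to zero as $d=NT\to\infty$. The convergence is uniform in the profile $f$, in the positive definite matrices $\C$ and $\A$, and in the ratio $N/T$.}
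\medskip

In the theorem $\rho_G$ is the Gaussian spectrum at the same $N$ and $T$, so no limiting spectrum has to exist. In practice one inserts the limiting spectrum, and we now justify this step. Consider a sequence of ensembles, labelled by $n$, along which $d\to\infty$ and $\rho_G$ converges weakly to a probability measure $\rho_G^\infty$. Assume at least one of the following conditions:
\begin{itemize}
\item[(a)] the weight of the zero modes converges, $\rho_G(\{0\})\to\rho_G^\infty(\{0\})$;
\item[(b)] the radial scale does not escape to infinity, $\sup_n\int_K^\infty w_f(s)\,\dd s\to0$ as $K\to\infty$.
\end{itemize}
Condition (a) places no restriction on $f$, and it is automatic if $\rho_G^\infty$ has no atom at zero. Section VII shows that the replacement can be false when both conditions fail.

Let $U$ be uniform on $(0,1)$. Put $Y_n=\inf\{y\ge0:\rho_G([0,y])\ge U\}$ and define $Y$ in the same way from $\rho_G^\infty$. These variables have the distributions $\rho_G$ and $\rho_G^\infty$, and weak convergence implies that $Y_n\to Y$ almost surely (see the proof of Theorem 25.6 in \cite{bil}). By (\ref{star}),
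\[
\big|(w_f\star\rho_G)[\varphi]-(w_f\star\rho_G^\infty)[\varphi]\big|\le\langle D_n\rangle,\qquad
D_n=\int_0^\infty|\varphi(sY_n)-\varphi(sY)|\,w_f(s)\,\dd s ,
\]
where the average is over $U$. If $Y>0$, then $D_n\le m(Y_n/Y)\to0$. If $Y=0$, then almost surely $U<\rho_G^\infty(\{0\})$. Under (a) this gives $Y_n=0$, and so $D_n=0$, for large $n$. Under (b) we use instead
\[
D_n\le\sup_{\lambda\le KY_n}|\varphi(\lambda)-\varphi(0)|+2\|\varphi\|\int_K^\infty w_f(s)\,\dd s ,
\]
and let first $n$ and then $K$ go to infinity. In all cases $D_n\to0$ almost surely, and $D_n\le2\|\varphi\|$, so $\langle D_n\rangle\to0$. Together with the theorem this gives:

\medskip\noindent
\textbf{Corollary.} \emph{If $d\to\infty$, $\rho_G\to\rho_G^\infty$ weakly, and (a) or (b) holds, then $\rho_f[\varphi]-(w_f\star\rho_G^\infty)[\varphi]\to0$ for every test function $\varphi$.}
\medskip

In particular, suppose that $w_f$ converges weakly to a probability distribution $w_\infty$. Then (b) holds, and the inner integral in (\ref{star}) is a bounded continuous function of $s$. Hence
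\begin{equation}\label{limit}
\rho_f\longrightarrow w_\infty\star\rho_G^\infty\qquad\text{weakly}.
\end{equation}

\section{Finite-size corrections}

The exact identity gives two refinements, which are not needed for the results above. We take $d>2$ and use
\begin{equation}\label{inv}
\int_0^\infty\Big(s+\frac1s-2\Big)w_G(s)\,\dd s=\frac{2}{d-2}.
\end{equation}
Both $s-1-\ln s$ and $(\ln s)^2$ are bounded above by $s+1/s-2$.

First, let the test function be twice continuously differentiable for $\lambda>0$, with $\lambda^2|\varphi''(\lambda)|\le M$. The second derivative of $\varphi(s\lambda)$ in $s$ is at most $M/s^2$ in absolute value, so Taylor's formula gives
\[
|\varphi(s\lambda)-\varphi(\lambda)-(s-1)\lambda\varphi'(\lambda)|\le M(s-1-\ln s).
\]
The linear term drops out of the inner integral in (\ref{diff}), because $w_G$ has mean $1$. Thus, for all $f$, $\C$ and $\A$,
\begin{equation}\label{rate}
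\big|\rho_f[\varphi]-(w_f\star\rho_G)[\varphi]\big|\le\frac{2M}{NT-2}.
\end{equation}

Second, we compare the densities point by point. Let $h(u)=e^uw_f(e^u)$ be the density of $\ln s$, and assume that $h$ is Lipschitz with constant $L$. Since $h$ has unit integral, $h\le\sqrt L$. For any profile $g$, the part of $w_f\star\rho_g$ on $\lambda>0$ has, in the variable $u=\ln\lambda$, the density
\begin{equation}\label{H}
H_g(u)=\int_{y>0}h(u-\ln y)\,\rho_g(\dd y).
\end{equation}
This function is again $L$-Lipschitz and bounded by $\sqrt L$. Keep $N$ and $T$ fixed, choose $g$ so that $w_g$ is uniform on $[1,1+\epsilon]$, and let $\epsilon\to0$. By (\ref{exch}), $w_f\star\rho_g=w_g\star\rho_f$ tends weakly to $\rho_f$. By the Arzel\`a--Ascoli theorem a subsequence of the $H_g$ converges locally uniformly to an $L$-Lipschitz function $H$. Hence $\rho_f$ has a continuous density for $\lambda>0$, given by $\lambda\rho_f(\lambda)=H(\ln\lambda)$.

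For $g=f_G$ the identity (\ref{exch}) now says that $H_G(u)=\int H(u-\ln s)\,w_G(s)\,\dd s$, for every $u$ since both sides are continuous. So $|H_G-H|\le L\int|\ln s|\,w_G(s)\,\dd s$, and the Cauchy--Schwarz inequality with (\ref{inv}) yields
\begin{equation}\label{point}
\big|\rho_f(\lambda)-(w_f\star\rho_G)(\lambda)\big|\le\frac{L}{\lambda}\sqrt{\frac{2}{NT-2}},\qquad\lambda>0 .
\end{equation}
Thus (\ref{main}) holds at every $\lambda>0$ if $L$ stays bounded as the matrices grow.

If in addition $\rho_G\to\rho_G^\infty$ and (a) holds, this remains true with $\rho_G^\infty$ in place of $\rho_G$. Indeed, let the integrand of (\ref{H}) be zero at $y=0$. Its values at $Y_n$ and $Y$ always differ by at most $\sqrt L$. They differ by at most $L|\ln(Y_n/Y)|$ when both variables are positive, and they agree when both vanish. Dominated convergence then applies as in section IV. We make no pointwise claim for arbitrary profiles.

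\section{Multivariate Student ensemble}

For $\nu>0$ the Student ensemble is defined by
\begin{equation}\label{fnu}
f_\nu(q)=\frac{\Gamma(\frac{\nu+d}{2})}{\Gamma(\frac\nu2)\,\nu^{d/2}}\Big(1+\frac q\nu\Big)^{-\frac{\nu+d}{2}}.
\end{equation}
Its weight (\ref{w}) can be arranged as
\[
w_\nu(s)=\frac{\Gamma(\frac{\nu+d}{2})}{\Gamma(\frac d2)(\frac d2)^{\nu/2}}\cdot
\frac{(\nu/2)^{\nu/2}}{\Gamma(\frac\nu2)}\,s^{-\nu/2-1}\Big(1+\frac{\nu}{sd}\Big)^{-\frac{\nu+d}{2}} .
\]
As $d\to\infty$ the first factor tends to $1$. So $w_\nu$ tends pointwise, and by Scheff\'e's lemma weakly, to the probability density
\[
v(s)=\frac{(\nu/2)^{\nu/2}}{\Gamma(\frac\nu2)}\,s^{-\nu/2-1}e^{-\nu/(2s)} .
\]
Whenever $\rho_G\to\rho_G^\infty$, Eq. (\ref{limit}) shows that the Student spectrum tends to $v\star\rho_G^\infty$. By (\ref{stard}) its density for $\lambda>0$ is
\begin{equation}\label{student}
\rho_\nu^\infty(\lambda)=\frac{(\nu/2)^{\nu/2}}{\Gamma(\frac\nu2)}\,\lambda^{-\nu/2-1}
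\int y^{\nu/2}e^{-\nu y/(2\lambda)}\,\rho_G^\infty(\dd y),
\end{equation}
which is the formula of \cite{bgw}.

For this profile the convergence is also pointwise. This is seen most quickly from the known mixture representation \cite{bcp,av,bj}, which we recall for completeness. Euler's integral for the gamma function gives $f_\nu(q)=\int_0^\infty v(s)\,s^{-d/2}f_G(q/s)\,\dd s$. Inserting this in (\ref{rho}) and rescaling $\X\to\sqrt s\,\X$, we get $\rho_\nu=v\star\rho_G$ for every $N$ and $T$. The integrand in (\ref{student}) is bounded and continuous in $y\ge0$, so $\rho_\nu(\lambda)\to\rho_\nu^\infty(\lambda)$ for each $\lambda>0$.

Unless $\rho_G^\infty$ is concentrated at zero, the density (\ref{student}) is positive for all $\lambda>0$. If moreover $\int y^{\nu/2}\rho_G^\infty(\dd y)$ is finite, as it is for a compact support, monotone convergence shows that $\lambda^{\nu/2+1}\rho_\nu^\infty(\lambda)$ has a finite positive limit as $\lambda\to\infty$. This is the power-law tail found in \cite{bgw}.

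\section{Examples}

Our first example lies outside the class of Gaussian mixtures, whose profiles are strictly positive. Let $f(q)$ be constant for $q\le d$ and zero for $q>d$. Then $w_f(s)=\frac d2\,s^{d/2-1}$ on $(0,1]$, and this weight concentrates at $s=1$. By (\ref{limit}), if the Gaussian spectrum has a limit, then this bounded trace ensemble has the same limit. An equivalence of this kind is known for Hermitian matrices \cite{acmv}.

The second example explains the conditions (a) and (b). Take $\C=d^{-1}\mathbf{1}_N$, $\A=\mathbf{1}_T$ and $f(q)=d^{-d/2}f_G(q/d)$, with $r=N/T$ fixed. The two rescalings cancel in $P_f$, so $\X$ has independent standard Gaussian entries and $\rho_f$ tends to the Mar\v{c}enko--Pastur law \cite{mp}. On the other hand $\rho_G$ has mean $1/d$, so both $\rho_G^\infty$ and $w_f\star\rho_G^\infty$ are concentrated at zero. Here (a) and (b) both fail, and (\ref{main}) is false with the limiting Gaussian spectrum. By the theorem, it is still true with the finite-size one.

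\section{Summary}

We have derived the spectral formula for radial ensembles from the exact identity $w_f\star\rho_g=w_g\star\rho_f$. The identity uses only the behaviour of the eigenvalues, of $Q$ and of the volume element under a rescaling of $\X$. For a Gaussian $g$ it shows that the right-hand side of (\ref{main}) is the true spectrum smeared by a factor of variance $2/(NT)$. Chebyshev's inequality then proves (\ref{main}) in the weak sense for all profiles and all positive definite $\C$ and $\A$. The error is $O(1/NT)$ for test functions with bounded $\lambda^2\varphi''$. The convergence is pointwise when the logarithm of the radial scale has a uniformly Lipschitz density.

\end{document}
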